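\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}
\title{Sharp Convergence Rates for Finite Rank Youla Parameters in LTV Disturbance Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal disturbance rejection level $\mu$ of a linear time-varying (LTV) system is the distance from an operator $T$ to the causal operators. We ask how much performance is lost, independently of the horizon, when the Youla parameter must have rank at most $n$. Normalize $\mu=1$, and let the singular values of $T$ be bounded by a nonincreasing sequence with $s_1>1>\lim s_j$. We prove that the worst-case loss is
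\[
\frac1n\exp\Bigl(\frac2\pi\sum_{j=1}^n\frac{\arcsin\min(s_j,1)}{j}\Bigr)
\]
up to constant factors that depend only on the sequence. For compact data the worst-case loss is therefore $n^{-1+o(1)}$, however slowly $s_j$ decays. It is $O(1/n)$ exactly under Matsaev's condition $\sum s_j/j<\infty$. In general the decay exponent is $\frac2\pi\arccos(\lim s_j)$. The upper bound holds for every nest and extends to the mixed sensitivity problem. The lower bound is attained in discrete time by matrices depending on $n$, and, when time runs over an interval, by one operator for all $n$.
\end{abstract}

\section*{Mathematical Preliminaries and Notation}
\begin{itemize}
\item Hilbert spaces are complex, and inner products are linear in the first variable. The adjoint of $A$ is $A^\star$, its Hilbert--Schmidt norm is $\|A\|_2$, and $A=\re A+i\im A$ is its Cartesian decomposition.

\item The singular values of a bounded operator are $s_j(A):=\inf\{\|A-R\|:\rank R<j\}$. They decrease to the essential norm $\|A\|_e$. The {\it Matsaev ideal} consists of the operators with $\sum_j s_j(A)/j<\infty$. It contains all Schatten classes of finite exponent.

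\item For a nonincreasing sequence $s=(s_j)$ of nonnegative numbers put
\[
\omega_n(s):=\exp\Bigl(\frac2\pi\sum_{j=1}^n\frac{\arcsin\min(s_j,1)}{j}\Bigr),\qquad \omega_0(s):=1.
\]
When $s_j=s_j(A)$ we write $\omega_n(A)$.

\item A {\it time structure} on Hilbert spaces $X,Y$ is a pair of nondecreasing families of orthogonal projections, $P_t$ on $X$ and $P_t'$ on $Y$, indexed by a totally ordered set. A bounded operator $Q:X\to Y$ is {\it causal} if $P_t'Q(I-P_t)=0$ for all $t$. On $\ell^2$ we take $P_t=P_t'$ to be truncation after time $t$, so that causal means lower triangular.

\item Arveson's distance formula \cite{arveson,dav} states that for every bounded $T:X\to Y$,
\begin{equation}\label{arv}
\mu(T):=\min_{Q\ {\rm causal}}\|T-Q\|=\sup_t\|P_t'T(I-P_t)\|.
\end{equation}
This form follows from the usual one by using the projections $P_t\oplus P_t'$ and placing $T$ in an off-diagonal corner on $X\oplus Y$.

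\item The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.
\end{itemize}

\section{Introduction}
The input-output theory of LTV systems reduces optimal disturbance rejection to the distance problem (\ref{arv}); see \cite{feintuch}. In \cite{djouadi} Djouadi studies this problem on $\ell^2$ for compact $T$. He uses M-ideals to restrict the search to compact Youla parameters, so that they can be approximated by finite rank operators and computed by finite dimensional convex programs. The size of the program needed for a given tolerance is found a posteriori, from a duality gap. The underlying density of finite rank operators in a nest algebra, due to Erdos \cite{erdos}, also comes without a rate.

The rank has a direct meaning for implementation. In \cite{aspeel1} it is shown that, over a finite horizon, the controller and its Youla parameter have the same rank, and that this is the least number of scalar messages the sensors must send to the actuators. In \cite{aspeel2} rank minimization under an induced $\ell^2$ gain constraint is treated by a nuclear norm heuristic and a greedy factorization. No bound on the resulting rank in terms of the tolerance is given there.

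Two related problems are better understood. Minimal rank completion of a single block in the operator norm is solved in \cite{sou}. In online principal component analysis, where no part of the data lies in the future, \cite{karnin} obtains a squared error of about $s_{k+1}^2+\varepsilon s_1^2$ with $O(k/\varepsilon)$ directions. A bound of that type improves no faster than the singular values decay.

\medskip
This paper asks for the quantitative content of the compactness assumption in \cite{djouadi}. Let $\mu_n(T)$ be the best performance of a causal parameter of rank at most $n$. Do the singular values of $T$ control $\mu_n(T)-\mu(T)$, whatever the horizon? What is the rate, and is compactness the right dividing line? We have not found these questions in the literature.

We answer them whenever $\|T\|_e<\mu(T)$, which includes every compact $T$ that is not already causal. If $s$ is nonincreasing and $s_1>1>\lim s_j$, then
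\begin{equation}\label{main}
\sup\bigl\{\mu_n(T)-\mu(T):\ \mu(T)=1,\ s_j(T)\le s_j\ \text{for all } j\bigr\}\asymp\frac{\omega_n(s)}n ,
\end{equation}
with constants depending only on $s$. The loss can be far smaller than the singular values suggest. It is of order $1/n$ even when $s_j$ decays like $(\log j)^{-2}$, and the worst case is no better for $T$ of rank one. Compactness is not needed for a polynomial rate, and it is not sufficient for the rate $1/n$.

The upper bound comes from selecting measurement directions greedily, in the spirit of \cite{karnin,aspeel2}. The main point is that the length of the selection is controlled by the norm of a matrix that is both triangular and sectorial. We estimate this norm by applying the argument of Matsaev, Gohberg and Krein \cite{gk} to the logarithm of the matrix. The lower bound uses weights of Helson--Szeg\H{o} type \cite{hs}, sampled so that the singular values can be prescribed.

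\medskip
Section \ref{formulation} sets up the problem. Section \ref{sectorial} proves the matrix inequality, and Section \ref{upper} uses it to construct low rank parameters. The extremal systems appear in Section \ref{lower}. Section \ref{rate} derives (\ref{main}) and its consequences, Section \ref{mixed} treats mixed sensitivity, and Section \ref{conclusion} concludes.

\section{Problem formulation}\label{formulation}
Under the Youla parametrization the closed loop is $T_1-T_2QT_3$, with all four operators causal on $\ell^2$. Under the factorization assumptions of \cite{djouadi}, the invertible outer factors are absorbed into $Q$, which leaves its rank unchanged. When the inner factors $T_{2i},T_{3i}$ are unitary the cost becomes $\|T-Q\|$, with $T=T_{2i}^\star T_1T_{3i}^\star$. Isometric and co-isometric factors are covered in Section \ref{mixed}. For any time structure define
\[
\mu_n(T):=\inf\{\|T-Q\|:\ Q\ \text{causal},\ \rank Q\le n\}.
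\]
Then $\mu_n(T)\ge\max(\mu(T),s_{n+1}(T))$, so convergence to $\mu(T)$ requires $\|T\|_e\le\mu(T)$. We treat the case of strict inequality. If $\|T\|=\mu(T)$, then $Q=0$ is optimal. After scaling, the remaining cases are described by the following assumption.

\medskip\noindent
{\bf (A)} The sequence $s$ is nonnegative and nonincreasing, and $s_1>1>s_\infty:=\lim s_j$.

\medskip\noindent
We say that $T$ is {\it of class $s$} if $\mu(T)=1$ and $s_j(T)\le s_j$ for all $j$.

On $\ell^2$ the issue is uniformity over the class, because each single member has a finite rank optimum. Indeed, $\|T(I-P_N)\|\to\|T\|_e<1$. For large $N$, formula (\ref{arv}) with input projections $P_{\min(t,N)}$ and output projections $P_t$, $0\le t\le\infty$, gives an optimal $Q=QP_N$. Theorem \ref{tlow} will show that the rank of an optimum cannot be bounded in terms of $s$.

\section{Triangular Sectorial Matrices}\label{sectorial}
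We begin with a formula for the imaginary part of the principal logarithm. It is a case of the exponential Herglotz representation in \cite{gmn}, and its linearization is the layer cake formula of \cite{cheng}.

\begin{lemma}\label{llog}
Let $B=H+iJ$, where $H,J$ are Hermitian matrices and $H$ is positive definite. Let $\Sigma_\pm(\theta)$ be the spectral projection of $\pm J-H\tan\theta$ for $(0,\infty)$. Then
\[
\im\log B=\int_0^{\pi/2}\bigl(\Sigma_+(\theta)-\Sigma_-(\theta)\bigr)\,d\theta .
\]
\end{lemma}
{\bf Proof.} If $\im N>0$, the formula $\log N=\int_0^\infty((1+t)^{-1}-(N+t)^{-1})\,dt$ gives $\im\log N\ge0$. Applying this to $-N^{-1}$, whose logarithm is $i\pi-\log N$, gives $\im\log N\le\pi$. Hence $\im\log(zH-J)$ is bounded and harmonic for $\im z>0$. At all but finitely many real $x$, its boundary value is $\pi$ times the positive spectral projection of $J-xH$. Poisson's formula at $z=i$, with $x=\tan\theta$, gives
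\[
\frac\pi2 I+\im\log B=\im\log(iB)=\int_0^{\pi/2}\bigl(\Sigma_+(\theta)+I-\Sigma_-(\theta)\bigr)\,d\theta.\qquad\blacksquare
\]

The next proof uses the classical pairing with the Volterra operator \cite[Ch.~III]{gk} to recover the real part of a triangular matrix from its imaginary part.

\begin{lemma}\label{lsec}
Let $X$ be finite dimensional, let $F:\mathbb C^n\to X$ be injective, and let $A$ act on $X$ with $\|A\|<1$. If $B=F^\star(I-A)F$ is upper triangular with diagonal entries in $(0,d]$, then
\[
\|B\|\le4d\,\omega_n(A).
\]
\end{lemma}
{\bf Proof.} Write $B=H+iJ$, so that $H>0$, and put $\theta_j=\arcsin s_j(A)$. On a subspace of $\mathbb C^n$ of codimension at most $j-1$ we have $\|AFx\|\le s_j(A)\|Fx\|$, and therefore $|\ip{Jx}x|\le\ip{Hx}x\tan\theta_j$. Thus $\rank\Sigma_\pm(\theta)<j$ for $\theta\ge\theta_j$, that is,
\begin{equation}\label{ranks}
\rank\Sigma_\pm(\theta)\le\#\{j\le n:\theta_j>\theta\}.
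\end{equation}

The matrix $L=\log B$ is upper triangular, and its diagonal entries are real and at most $\log d$. For $k\ne l$ we have $(\re L)_{kl}=i\sgn(l-k)(\im L)_{kl}$. For a unit vector $x$ this gives
\begin{equation}\label{pair}
\ip{(\re L)x}x\le\log d+\tr(S\im L),\qquad S_{lk}:=i\sgn(l-k)\,x_l\bar x_k .
\end{equation}
Divide $[0,1]$ into consecutive intervals $\Delta_k$ of length $|x_k|^2$. Define a contraction $V:\mathbb C^n\to L^2[0,1]$ by $Ve_k=1_{\Delta_k}/x_k$, with $Ve_k=0$ if $x_k=0$. Then $S=V^\star\mathcal SV$, where $\mathcal S$ is the integral operator with kernel $i\sgn(t-\tau)$. The functions $e^{i(2j-1)\pi t}$, $j\in\mathbb Z$, form an orthonormal eigenbasis of $\mathcal S$, with eigenvalues $2/(\pi(2j-1))$.

If $\Sigma$ is a projection of rank at most $\nu$, then $0\le V\Sigma V^\star\le I$ and $\tr V\Sigma V^\star\le\nu$. Consequently
\[
|\tr(S\Sigma)|\le\sum_{j=1}^\nu\frac2{\pi(2j-1)}.
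\]
By Lemma \ref{llog}, (\ref{ranks}), and the identity $\sum_{j\ge1}1/(j(2j-1))=\log4$,
\[
\tr(S\im L)\le\frac4\pi\sum_{j=1}^n\frac{\theta_j}{2j-1}
=\log\omega_n(A)+\frac2\pi\sum_{j=1}^n\frac{\theta_j}{j(2j-1)}\le\log(4\omega_n(A)).
\]
So (\ref{pair}) gives $\re L\le\lambda I$ with $\lambda=\log(4d\,\omega_n(A))$. Differentiating $\|e^{tL}x\|^2$ in $t$ shows that $\|e^L\|\le e^\lambda$. $\blacksquare$

\section{Construction of Finite Rank Youla Parameters}\label{upper}
Suppose first that $X,Y$ are finite dimensional and that time runs over $0,\dots,m$, with $P_0=0$, $P_0'=0$, $P_m=I$ and $P_m'=I$. Assume $\mu(T)<1$. We construct a parameter with performance at most $1$.

Let $\Lambda(\tau)$, $0\le\tau\le m$, be the piecewise linear interpolation of the projections $P_t'$. It is a continuous nondecreasing family of positive contractions. We select orthonormal vectors $w_1,w_2,\dots$ as follows. Given $w_1,\dots,w_{j-1}$, let $\Pi_j$ project onto their orthogonal complement, and put
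\[
\phi_j(\tau):=\|\Pi_jT^\star\Lambda(\tau)T\Pi_j\|.
\]
If $\phi_j(m)\le1$, stop. Otherwise put
\[
\tau_j:=\max\{\tau:\phi_j(\tau)\le1\},\qquad t_j:=\lceil\tau_j\rceil,\qquad\Lambda_j:=\Lambda(\tau_j).
\]
By continuity $\phi_j(\tau_j)=1$, so there is a unit vector $x_j\in\Pi_jX$ with
\begin{equation}\label{eig}
\Pi_jT^\star\Lambda_jTx_j=x_j,\qquad\|\Lambda_jTx_j\|\le\|\Lambda_j^{1/2}Tx_j\|=1.
\end{equation}
Set $a_j:=\|P_{t_j}x_j\|$ and $w_j:=P_{t_j}x_j/a_j$. Thus $w_j$ is the part of a worst disturbance that has arrived by time $t_j$.

\begin{lemma}\label{lgreedy}
The selection is well defined, the $\tau_j$ are nondecreasing, and $a_j^2\ge1-\mu(T)^2$. It stops after a finite number $r$ of vectors, and $\mu_r(T)\le1$.
\end{lemma}
{\bf Proof.} Since $\phi_{j}\le\phi_{j-1}$, we have $\tau_j\ge\tau_{j-1}$. Hence $w_1,\dots,w_{j-1}\in P_{t_j}X$. So $\Pi_j$ commutes with $P_{t_j}$, and $(I-P_{t_j})\Pi_j=I-P_{t_j}$. By (\ref{eig}) and (\ref{arv}),
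\[
\|(I-P_{t_j})x_j\|=\|(I-P_{t_j})T^\star P_{t_j}'\Lambda_jTx_j\|\le\mu(T).
\]
This proves the bound on $a_j$. Also $w_j\in\Pi_jX$, so the $w_j$ are orthonormal and the selection stops.

Let $W_t\le P_t$ project onto the span of the $w_j$ with $t_j\le t$. For an integer $t$, let $j$ be the first index with $t_j>t$, or $j=r+1$ if there is none. Then $I-W_t=\Pi_j$ and $\phi_j(t)\le1$, that is, $\|P_t'T(I-W_t)\|\le1$. Apply (\ref{arv}) to the time structure $(W_t,P_t')$. It gives $Q$ with $\|T-Q\|\le1$ and $P_t'Q(I-W_t)=0$ for all $t$. This $Q$ is causal because $W_t\le P_t$, and $Q=QW_m$ has rank at most $r$. $\blacksquare$

\medskip
The parameter has the form $Q=\sum_{j\le r}\ip{\cdot}{w_j}y_j$, with $P_t'y_j=0$ for $t<t_j$. Finding the $y_j$ is a semidefinite feasibility problem.

It remains to bound $r$. The splitting of $T$ used below enters only the analysis. The auxiliary vectors $p_j,q_j$ solve equations of the kind used for central contractive completions \cite{gkw}.

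\begin{lemma}\label{lenergy}
Let $T=E+R$ with $\sigma:=\|E\|<1$. For $1\le n\le r$,
\[
\sum_{j=1}^na_j^2\le\frac{16\|R\|_2^2}{(1-\sigma)^2}\,\omega_n(E).
\]
\end{lemma}
{\bf Proof.} The operator $\Omega_j:=I-\Pi_jE^\star\Lambda_jE\Pi_j$ commutes with $\Pi_j$ and satisfies $1-\sigma^2\le\Omega_j\le I$. Put
\[
p_j:=\Omega_j^{-1}w_j\in\Pi_jX,\qquad q_j:=\Lambda_jEp_j .
\]
Since $a_j=\ip{x_j}{w_j}=\ip{\Omega_jx_j}{p_j}$, (\ref{eig}) gives
\begin{align*}
a_j&=\ip{\Lambda_jTx_j}{Tp_j}-\ip{\Lambda_jEx_j}{Ep_j}\\
&=\ip{\Lambda_jTx_j}{Rp_j}+\ip{x_j}{R^\star q_j}\le\|Rp_j\|+\|R^\star q_j\|.
\end{align*}
Define $F:\mathbb C^n\to X$ and $G:\mathbb C^n\to Y$ by $Fe_j=p_j$ and $Ge_j=q_j$. Then
\begin{equation}\label{bessel}
\Bigl(\sum_{j=1}^na_j^2\Bigr)^{1/2}\le\|RF\|_2+\|R^\star G\|_2\le\|R\|_2\,(\|F\|+\|G\|).
\end{equation}

Consider $B:=F^\star F-F^\star E^\star G$. For $i\ge j$ we have $p_i\in\Pi_jX$, and $\Pi_j(p_j-E^\star q_j)=w_j$. Therefore
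\begin{equation}\label{entries}
B_{ij}=\ip{p_j}{p_i}-\ip{\Lambda_jEp_j}{Ep_i}=\ip{w_j}{p_i},\qquad i\ge j.
\end{equation}
This vanishes for $i>j$ and lies in $[1,(1-\sigma^2)^{-1}]$ for $i=j$. So $B$ is upper triangular and invertible, and $F$ is injective.

Next we compare $G$ with $F$. Put $\Lambda_0=0$ and $D_l=\Lambda_l-\Lambda_{l-1}\ge0$. For $\xi\in\mathbb C^n$ put $z_l=\sum_{j=l}^n\xi_jEp_j$, so that $G\xi=\sum_lD_lz_l$. The row $(D_1^{1/2},\dots,D_n^{1/2})$ is a contraction, and hence
\begin{align*}
\|G\xi\|^2\le\sum_l\ip{D_lz_l}{z_l}
&=\sum_{i,j}\xi_j\bar\xi_i\ip{\Lambda_{\min(i,j)}Ep_j}{Ep_i}\\
&=\|F\xi\|^2-\sum_jB_{jj}|\xi_j|^2\le\|F\xi\|^2 .
\end{align*}
The last equality uses (\ref{entries}) for $i\ge j$ and Hermitian symmetry for $i<j$.

Thus $G=ZF$ for a contraction $Z:X\to Y$, and $B=F^\star(I-E^\star Z)F$. We have $s_j(E^\star Z)\le s_j(E)$ and $\re B\ge(1-\sigma)F^\star F$. Lemma \ref{lsec} gives
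\[
\|G\|^2\le\|F\|^2\le\frac{\|B\|}{1-\sigma}\le\frac{4\,\omega_n(E)}{(1-\sigma)(1-\sigma^2)} .
\]
Substitution in (\ref{bessel}) finishes the proof. $\blacksquare$

\medskip
Neither the dimensions nor the horizon occur in this estimate, so it passes to the limit.

\begin{theorem}\label{tup}
For an arbitrary time structure, let $\mu(T)\le1$ and $T=E+R$, where $\|E\|<1$ and $R$ is Hilbert--Schmidt. Then for every $n\ge1$,
\begin{equation}\label{up}
\mu_n(T)^2\le1+\frac{16\|R\|_2^2}{(1-\|E\|)^2}\,\frac{\omega_n(E)}n .
\end{equation}
In particular, for any bounded $T$ and any $k$ with $s_{k+1}(T)<\mu:=\mu(T)$,
\begin{equation}\label{up2}
\mu_n(T)^2-\mu^2\le\frac{16\,k\,\|T\|^2}{(1-s_{k+1}(T)/\mu)^2}\,\frac{\omega_n(T/\mu)}n .
\end{equation}
\end{theorem}
{\bf Proof.} Choose $\gamma>1$ with $\gamma^2$ larger than the right side of (\ref{up}). In the finite case, run the selection for $T/\gamma$. If $r\ge n$, Lemmas \ref{lgreedy} and \ref{lenergy} give
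\[
n(1-\gamma^{-2})\le16\gamma^{-2}\|R\|_2^2(1-\|E\|)^{-2}\omega_n(E),
\]
contrary to the choice of $\gamma$. So $r<n$ and $\mu_n(T)\le\gamma$.

In general, take finitely many times and finitely many vectors in $X$ and $Y$. These vectors and their images under the chosen projections span finite dimensional subspaces $X_0,Y_0$ that reduce those projections. Compress $T,E,R$ to $X_0,Y_0$, and adjoin the projections $0$ and $I$ as first and last times. This does not increase the corner norms in (\ref{arv}), the singular values, or the Hilbert--Schmidt norm. The finite case gives an operator $Q_0$ of rank at most $n$ that is causal at the chosen times and lies within $\gamma$ of the compression of $T$. Extend it by zero.

As the finite sets increase, the $Q_0$ form a bounded net. Let $Q$ be a cluster point in the weak operator topology. Then $Q$ is causal and $\|T-Q\|\le\gamma$. All minors of order $n+1$ vanish in the limit, so $\rank Q\le n$. This proves (\ref{up}).

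For (\ref{up2}), scale so that $\mu=1$. The spectral projection $\Sigma$ of $(T^\star T)^{1/2}$ for $(s_{k+1}(T),\infty)$ has rank at most $k$. Take $R=T\Sigma$ and $E=T(I-\Sigma)$. Then $\|R\|_2^2\le k\|T\|^2$, $\|E\|\le s_{k+1}(T)$ and $s_j(E)\le s_j(T)$. $\blacksquare$

\section{Allpass Optima and the Lower Bound}\label{lower}
We now construct systems for which every instant attains the supremum in (\ref{arv}). Fix $s$ satisfying (A), and put
\[
\sigma:=\frac{1+s_\infty}2,\qquad\theta_j:=\arcsin\min(s_j,\sigma),\qquad\alpha:=\frac2\pi\arcsin\sigma<1 .
\]
In this section $\omega_n=\omega_n(s)$, and constants depend only on $s$. Only finitely many $s_j$ exceed $\sigma$, so
\begin{equation}\label{om}
\log\omega_n=\frac2\pi\sum_{j\le n}\frac{\theta_j}j+O(1),\qquad 1\le\omega_n\le C(1+n)^\alpha .
\end{equation}
For an interval $\Delta\subset[0,\pi]$ and $k\in\mathbb Z$ put $\chi_\Delta(k):=\int_\Delta e^{ikt}dt$. Note that $|\chi_\Delta(k)|\le4/(1+|k|)$.

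The next lemma provides a Fourier multiplier with small phase and large gain that is causal on half of the circle.

\begin{lemma}\label{lmult}
There are complex numbers $b_k$, $k\in\mathbb Z$, with
\begin{equation}\label{bk}
\re b_k\asymp\omega_{|k|},\qquad|\arg b_k|\le\theta_{2|k|+2},
\end{equation}
such that the form $[u,u']:=\sum_kb_ku(k)\overline{u'(k)}$ satisfies
\begin{equation}\label{vanish}
[\chi_\Delta,\chi_{\Delta'}]=0\qquad\text{whenever }\Delta,\Delta'\subset[0,\pi]\text{ and }\sup\Delta'\le\inf\Delta .
\end{equation}
\end{lemma}
{\bf Proof.} We first build an analytic function with the required phase and gain. Fix a smooth odd function $v$ on $\mathbb R$ that is nonnegative for $\xi>0$, vanishes unless $1/2<|\xi|<2$, and satisfies $\sum_{l\in\mathbb Z}v(2^{-l}\xi)=1$ for $\xi>0$. Then $\int_0^\infty v(\xi)\,d\xi/\xi=\log2$. The Cauchy integral
\[
h(z)=\frac1\pi\int_{\mathbb R}\frac{v(\xi)}{\xi-z}\,d\xi,\qquad\im z>0,
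\]
extends smoothly to $\im z\ge0$. It satisfies $\im h=v$ on $\mathbb R$, $h(0)=\frac2\pi\log2$, and $|h^{(m)}(z)|\le C_m(1+|z|)^{-m-1}$ for $m\ge0$. Put
\[
g(z):=\sum_{l\ge0}\theta_{2^{l+2}}\bigl(h(0)-h(2^{-l}z)\bigr),\qquad f:=e^g .
\]
For $2^l>|z|$ the bracket is $O(2^{-l}|z|)$. For $2^l\le|z|$ it is $h(0)+O(2^l/|z|)$. So the series converges locally uniformly on $\im z\ge0$, and
\[
g(z)=\frac{2\log2}\pi\sum_{2^l\le|z|}\theta_{2^{l+2}}+O(1)=\log\omega_{\lfloor|z|\rfloor}+O(1).
\]
The second equality follows from (\ref{om}), the monotonicity of $\theta_j$, and $\sum_{2^l\le j<2^{l+1}}1/j=\log2+O(2^{-l})$. Splitting the differentiated series in the same way gives $|g^{(m)}(z)|\le C_m(1+|z|)^{-m}$ for $m\ge1$. Hence
\[
|f(z)|\asymp\omega_{\lfloor|z|\rfloor},\qquad|f^{(m)}(z)|\le C_m(1+|z|)^{\alpha-m}.
\]
In particular $f''\in L^1(\mathbb R)$. If $k\in\mathbb Z$ and $v(2^{-l}k)\ne0$, then $2^{l+2}\ge2|k|+2$. Thus $|\arg f(k)|=|\im g(k)|\le\theta_{2|k|+2}$.

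Sampling $f$ at the integers spoils causality, and we restore it by a bounded real correction. Let $\varphi\in C_c^\infty(0,\pi)$ and $\Phi(z)=\int\varphi(t)e^{izt}dt$. Then $f\Phi$ is a Schwartz function on $\mathbb R$ and decays rapidly on $\im z\ge0$. By Poisson summation,
\[
\sum_kf(k)\Phi(k)=\sum_{m\in\mathbb Z}\int_{\mathbb R}f(\xi)\Phi(\xi)e^{-2\pi im\xi}\,d\xi .
\]
The terms with $m\le0$ vanish by Cauchy's theorem. Integrating the other terms by parts twice shows that the sum equals $\int_0^\pi\varphi\rho\,dt$, where
\[
\rho(t)=-\sum_{m\ge1}\frac1{(2\pi m-t)^2}\int_{\mathbb R}f''(\xi)e^{i\xi(t-2\pi m)}\,d\xi .
\]
This function is bounded on $[0,\pi]$ and does not depend on $\varphi$. Put
\[
\rho_k:=\frac1{2\pi}\int_0^\pi\rho(t)e^{-ikt}dt,\qquad b_k:=f(k)-\rho_k-\bar\rho_k+\|\rho\|_\infty .
\]
Then $b_k-f(k)\in[0,2\|\rho\|_\infty]$, so (\ref{bk}) holds.

By Parseval's identity, $\sum\rho_k\Phi(k)=\int_0^\pi\varphi\rho\,dt$. The $\bar\rho_k$ are the Fourier coefficients of a function supported in $[-\pi,0]$, so $\sum\bar\rho_k\Phi(k)=0$. Finally $\sum\Phi(k)=2\pi\varphi(0)=0$. Therefore $\sum b_k\Phi(k)=0$.

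Let $\Delta,\Delta'$ be disjoint compact intervals in $(0,\pi)$, with $\Delta'$ on the left. Then $\chi_\Delta(k)\overline{\chi_{\Delta'}(k)}=\int\varphi(t)e^{ikt}dt$ for a continuous $\varphi$ supported in $\Delta-\Delta'\subset(0,\pi)$. Mollifying $\varphi$ proves (\ref{vanish}) for such intervals, and moving the endpoints proves it in general. Both limits are justified by $\sum|b_k|(1+|k|)^{-2}<\infty$. $\blacksquare$

\begin{theorem}\label{tlow}
Under assumption (A) there is $c>0$, depending only on $s$, with the following properties.
\begin{itemize}
\item[i)] There is an operator $T$ of class $s$ on a separable Hilbert space, with a time structure indexed by $[0,\pi]$, such that $\mu_n(T)\ge1+c\,\omega_n(s)/n$ for all $n\ge1$.
\item[ii)] For each $n\ge1$ there is an operator $T$ of class $s$ on $\ell^2$, supported on the first $2n+4$ coordinates, such that $\mu_n(T)\ge1+c\,\omega_n(s)/n$.
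\end{itemize}
\end{theorem}
{\bf Proof.} i) Let $\kappa_k:=|b_k|^2/\re b_k$, so that $\kappa_k\le C(1+|k|)^\alpha$. Let $\mathcal H$ be the space of sequences with $\|u\|^2=\sum_{k\in\mathbb Z}\kappa_k|u(k)|^2<\infty$, and let $E$ be multiplication by $1-b_k/\kappa_k$. Then
\[
\ip{(I-E)u}{u'}=[u,u'],\qquad|1-b_k/\kappa_k|=|\sin\arg b_k| .
\]
Listing the indices as $0,1,-1,2,-2,\dots$ and using (\ref{bk}), we get $s_j(E)\le\min(s_{j+1},\sigma)$. The vectors $\chi_\Delta$ are uniformly bounded in $\mathcal H$, since $\alpha<1$.

On $X=Y=\mathbb C\oplus\mathcal H$ define
\[
x_t:=(M,\chi_{[0,t]}),\qquad T(\lambda,u):=\Bigl(\lambda,\ Eu+\frac\lambda M(I-E)\chi_{[0,\pi]}\Bigr),
\]
where $M:=2\|\chi_{[0,\pi]}\|/(s_1-1)$. Then $\|T\|\le s_1$, and $T$ differs from $0\oplus E$ by an operator of rank one. So $s_j(T)\le s_j$ for all $j$. Moreover $(T-I)x_t=(0,(I-E)\chi_{[t,\pi]})$. By (\ref{vanish}),
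\begin{equation}\label{key}
\ip{(T-I)x_t}{x_\tau}=[\chi_{[t,\pi]},\chi_{[0,\tau]}]=
\begin{cases}0,&\tau\le t,\\ [\chi_{[t,\tau]},\chi_{[t,\tau]}],&\tau>t.\end{cases}
\end{equation}

Let $I-P_t$ project onto the closed span of $\{x_\tau:\tau\ge t\}$, and let $P_t'$ project onto the closed span of $\{x_\tau:\tau\le t\}$. An operator $Q$ is then causal exactly when $\ip{Qx_t}{x_\tau}=0$ for all $\tau\le t$. By (\ref{key}), $T-I$ is causal, so $\mu(T)\le1$. Every causal $Q$ satisfies
\begin{equation}\label{flat}
\ip{(T-Q)x_t}{x_t}=\|x_t\|^2 ,
\end{equation}
so $\mu(T)=1$ and $T$ is of class $s$.

Let $Q$ be causal of rank at most $n$. Put $N=n+1$ and $t_j=j\pi/N$, and for $1\le j\le N$ put
\[
\Delta_j=[t_{j-1},t_j],\qquad z_j=\tfrac12(x_{t_{j-1}}+x_{t_j}).
\]
The $N\times N$ matrix with entries $\ip{Qz_j}{z_i}$ vanishes for $i<j$ and has rank less than $N$. Hence $\ip{Qz_j}{z_j}=0$ for some $j$. For this $j$, (\ref{key}) gives
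\[
\re\ip{(T-Q)z_j}{z_j}=\|z_j\|^2+\frac14\sum_k\re b_k\,|\chi_{\Delta_j}(k)|^2 .
\]
For $N/2\le k\le N$ we have $|\chi_{\Delta_j}(k)|=\frac2k\sin\frac{k\pi}{2N}\ge2/N$ and $\omega_k\ge\omega_N/2$. All terms of the sum are nonnegative, so it is at least $c\,\omega_N/N$. Since $\|z_j\|\le C$, we obtain $\|T-Q\|\ge1+c\,\omega_n/n$.

\medskip
ii) Compress $T$ to the span $X_N$ of $x_{t_0},\dots,x_{t_N}$, and define the time structure in the same way from these vectors alone. The compression $T_N$ satisfies (\ref{key}) at the times $t_j$. The argument above shows that it is of class $s$ and obeys the same lower bound for $\mu_n$.

The projections split $X_N$ into input blocks $X^0,\dots,X^{N+1}$ and into output blocks $Y^0,\dots,Y^{N+1}$, some of which may be zero. Causality means that the block from $X^j$ to $Y^i$ vanishes for $i<j$. Assign orthonormal bases of $X^0,Y^0,X^1,Y^1,\dots$, in this order, to consecutive standard basis vectors of $\ell^2$. This uses at most $2n+4$ coordinates and defines an input isometry $V$ and an output isometry $V'$ from $X_N$ into $\ell^2$. Both $Q\mapsto V'QV^\star$ and $Q\mapsto V'^\star QV$ preserve causality, and neither increases norm or rank. Hence $V'T_NV^\star$ has the same $\mu$, $\mu_n$ and singular values as $T_N$. $\blacksquare$

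\medskip
The matrices in ii) are disturbance rejection problems in the original sense. Take $T_2$ to be the delay by $2n+4$ steps, $T_1=T_2T$ and $T_3=I$. These operators are causal, and $\|T_1-T_2QT_3\|=\|T-Q\|$.

In i), equation (\ref{flat}) forces every optimal closed loop to fix all the vectors $x_t$. The optimum is thus allpass, in the sense of \cite{djouadi}, on an infinite dimensional subspace. Since $\|T\|_e<1$, no optimal $Q$ is compact; compare the study of best compact approximants in \cite{dp}. The parameters of Theorem \ref{tup} therefore cannot in general be obtained by approximating an optimal parameter in norm.

\section{The Optimal Rate and the Matsaev Ideal}\label{rate}
Let $\varepsilon_n(s)$ be the supremum of $\mu_n(T)-1$ over all operators $T$ of class $s$ on $\ell^2$.

\begin{theorem}\label{tmain}
Under assumption (A),
\[
\varepsilon_n(s)\asymp\frac{\omega_n(s)}n,\qquad n\ge1,
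\]
with constants depending only on $s$. The same holds for the supremum over all time structures. In particular:
\begin{itemize}
\item[i)] $\varepsilon_n(s)=n^{-\beta+o(1)}$, where $\beta=\frac2\pi\arccos s_\infty$;
\item[ii)] $\varepsilon_n(s)\asymp n^{-\beta}$ if and only if $\sum_j(s_j-s_\infty)/j<\infty$;
\item[iii)] $\varepsilon_n(s)=O(1/n)$ if and only if $\sum_js_j/j<\infty$.
\end{itemize}
\end{theorem}
{\bf Proof.} The upper bound is (\ref{up2}), with any $k$ such that $s_{k+1}<1$. The lower bound is Theorem \ref{tlow} ii). By the definition of $\omega_n$,
\[
\log\bigl(n^{\beta}\varepsilon_n(s)\bigr)=\frac2\pi\sum_{j\le n}\frac{\arcsin\min(s_j,1)-\arcsin s_\infty}j+O(1).
\]
The numerators are nonnegative, tend to zero, and are comparable to $s_j-s_\infty$. This gives i) and ii). Statement iii) follows because $\beta=1$ exactly when $s_\infty=0$. $\blacksquare$

\medskip
For example, if $s_j=a/\log j$ for large $j$, then $\varepsilon_n(s)\asymp(\log n)^{2a/\pi}/n$.

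There is also a statement about individual operators. By (\ref{up2}), every $T$ in the Matsaev ideal satisfies $\mu_n(T)-\mu(T)=O(1/n)$, for every time structure with $\mu(T)>0$. {\it The Matsaev ideal is the largest two-sided ideal of compact operators on a separable Hilbert space with this property.} Indeed, suppose an ideal contains an operator $A$ with $\sum s_j(A)/j=\infty$, scaled so that $\|A\|>1$. Apply Theorem \ref{tlow} i) with $s_j=s_j(A)$. The resulting $T$ has singular values dominated by those of $A$, so it belongs to the ideal, and $n(\mu_n(T)-\mu(T))\to\infty$.

\section{The Mixed Sensitivity Problem}\label{mixed}
Under the invertibility assumptions of \cite[Section 9]{djouadi}, the mixed sensitivity cost takes the form $\|T_1-UQ\|$. Here $T_1=\binom W0$, $W$ is the sensitivity weight, and $U:\ell^2\to\ell^2\times\ell^2$ is an isometry. Because Theorem \ref{tup} allows arbitrary time structures, it covers this problem and the four-block problem as well.

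\begin{theorem}\label{tmixed}
Let $T_1:X\to Y$ be bounded, $U:\ell^2\to Y$ an isometry, and $V:X\to\ell^2$ a co-isometry. Let $\mu_o$ be the infimum of $\|T_1-UQV\|$ over causal $Q$ on $\ell^2$, and let $\mu_{o,n}$ be the infimum over those of rank at most $n$. If $s_{k+1}(T_1)<\mu_o$, then for every $n\ge1$,
\[
\mu_{o,n}^2-\mu_o^2\le\frac{16\,k\,\|T_1\|^2}{(1-s_{k+1}(T_1)/\mu_o)^2}\,\frac{\omega_n(T_1/\mu_o)}n .
\]
\end{theorem}
{\bf Proof.} Let $P_t$, $-1\le t\le\infty$, be the truncations on $\ell^2$, with $P_{-1}=0$ and $P_\infty=I$. Use the input projections $V^\star P_tV$ and the output projections $I-U(I-P_t)U^\star$. For $\widetilde Q:X\to Y$, causality at $t=-1$ and $t=\infty$ says that $\widetilde Q=UQV$ with $Q=U^\star\widetilde QV^\star$. At the other times it then says that $P_tQ(I-P_t)=0$. The operators $Q$ and $\widetilde Q$ have the same rank, so (\ref{up2}) applies to $T_1$. $\blacksquare$

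\medskip
For mixed sensitivity, $s_j(T_1)=s_j(W)$, so the bound depends on the plant only through $\mu_o$. If $W$ is in the Matsaev ideal and $\mu_o>0$, a Youla parameter of rank $O(1/\varepsilon)$ achieves performance $\mu_o+\varepsilon$.

\section{Conclusion}\label{conclusion}
When the essential norm of the data is below the optimal performance level, the worst-case cost of a rank constraint on the Youla parameter is given, up to constant factors, by an explicit function of the singular values. The exponent depends only on the ratio of these two levels, and the rate $1/n$ holds exactly under Matsaev's condition. Over a finite horizon, parameters achieving the rate are found by a greedy selection of measurements followed by one convex feasibility problem.

The constants in Theorem \ref{tmain} have not been optimized. We have also not determined the rate in the boundary case $s_\infty=1$.

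\end{document}
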